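\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\one{{\mathbf 1}}
\def\eps{\varepsilon}
\def\opt{\mathrm{opt}}
\def\err{\mathrm{err}}
\def\NPN{\mathrm{NPN}}

\title{Testable Learning under Gaussian Copulas:\\
Halfspaces with Dependent Features and Arbitrary Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A testable learner either rejects its data or returns a classifier that is nearly optimal for the distribution that produced them. Existing testable learners for halfspaces with error $\opt+\eps$ are designed for light-tailed distributions. We give one that accepts every distribution with continuous marginals and a Gaussian copula, provided the latent correlation matrix is well conditioned apart from a bounded number of large eigenvalues. The marginals and correlations are unknown, the correlations may be dense, and no moment need exist. In dimension $d$ the running time is $(d/\eps)^{O(1/\eps^2)}$, and the exponent matches the statistical query lower bound for the standard normal. The method extends to functions of several halfspaces. Without control of the large eigenvalues, no polynomial statistical query algorithm exists.

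\medskip\noindent
{\bf Keywords:} testable learning, agnostic learning, Gaussian copula, heavy tails, sandwiching approximation, factor models
\end{abstract}

\section{Introduction}

Learning a halfspace from arbitrarily labeled examples is believed to be intractable unless the distribution of the features is restricted. Under a normal or log-concave distribution, polynomial regression comes within $\eps$ of the best halfspace in polynomial time for each fixed $\eps$ \citep{KKMS}. Such assumptions cannot be verified in high dimensions. \citet{RV} therefore proposed testable learning, in which the algorithm may reject data that violate the assumption but must be nearly optimal whenever it accepts. In this paper we ask whether testable learning is possible when the features are dependent and nothing is assumed about their tails.

The usual test compares low order moments with those of a reference distribution. \citet{GKK} show that this works whenever the classifier can be sandwiched between two polynomials with nearly equal expectations. For product distributions with regular coordinates, sandwiches are constructed by \citet{DGJSV} and \citet{GOWZ}. \citet{KSV} obtain degree $\tilde O(r^5)$, at fixed accuracy, for functions of $r$ halfspaces under the normal distribution, and extend the construction to strictly subexponential tails. \citet{DIKM} combine Gaussian sandwiches with a partition into cells. \citet{GKSV} give a single test that accepts a broad family of distributions satisfying a Poincar\'e inequality, with the weaker guarantee $O(\opt)+\eps$. All of these results concern light tails.

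There is a reason for this restriction. \citet{BS} prove that if a density on the line is at least $c\exp(-|x|^{0.99})$, then polynomials cannot approximate the sign function to arbitrary accuracy, whatever their degree. They leave open whether other basis functions can be used to learn halfspaces under heavy tails. For independent features, the agnostic learner of \citet{BOW} allows arbitrary marginals. For dependent binary features, \citet{CGMV} give agnostic learners under high temperature Ising models. These learning guarantees rest on approximation on average, and presuppose that the distributional assumption is true.

We answer the question, in its testable form, for the nonparanormal distributions of \citet{LLW}. These are obtained by applying an unknown increasing function to each coordinate of a normal vector. They include the multivariate log-normal, as well as distributions with Cauchy or Pareto marginals. We require only a spectral condition on the latent correlation matrix, and this condition allows a few common factors that affect all the features. Our test replaces moments by contingency tables of ranks, and the indicators of the table entries serve as the basis functions. To our knowledge, it is the first testable learner with error $\opt+\eps$ for dependent features with unrestricted tails.

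The main difficulty is the dependence. A sum of heavy-tailed terms splits into many small terms and a few large ones. Under independence the number of large terms has Poisson tails, and inclusion and exclusion is enough to handle them. Under a Gaussian copula large terms can occur in clusters, and we have only an exponential tail bound. We damp the inclusion and exclusion formula so that this bound suffices, at a cost that does not depend on the dimension.

Section~\ref{sec:testable} defines the learning problem, and Section~\ref{sec:npn} gives the properties of Gaussian copulas that we use. The algorithm is described in Section~\ref{sec:method}. Its guarantees and a lower bound are stated in Section~\ref{sec:theory} and proved in Section~\ref{sec:proofs}.

\section{Testable Learning}\label{sec:testable}

An \emph{additive threshold} on $\R^d$ is a function
\[
x\mapsto \one\Big\{\sum_{j=1}^d h_j(x_j)\ge t\Big\}
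\]
with measurable $h_j:\R\to\R$. It is \emph{monotone} if each $h_j$ is nondecreasing or nonincreasing. Let $\mathcal C_r$ be the class of functions $G(f_1,\dots,f_r)$, where $G:\{0,1\}^r\to\{0,1\}$ is arbitrary and the $f_i$ are monotone additive thresholds. This class contains every function of $r$ halfspaces.

We observe independent copies of $(X,Y)\in\R^d\times\{0,1\}$. Write $\err(f)=\P(f(X)\ne Y)$ and $\opt=\inf_{f\in\mathcal C_r}\err(f)$. A \emph{testable learner} for a family $\mathcal P$ of distributions on $\R^d$ either rejects, or accepts and outputs a classifier $\hat f$, which need not belong to $\mathcal C_r$. It must have two properties.
\begin{itemize}
\item \emph{Soundness.} For every distribution of $(X,Y)$, the probability that it accepts and $\err(\hat f)>\opt+\eps$ is at most $\beta$.
\item \emph{Completeness.} If the distribution of $X$ is in $\mathcal P$, it accepts with probability at least $1-\beta$.
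\end{itemize}
In particular, it is an agnostic learner under every member of $\mathcal P$.

A function has \emph{order} $k$ and \emph{weight} $W$ if it is a finite sum $\sum_a p_a$ of measurable functions, each depending on at most $k$ coordinates, with $\sum_a\|p_a\|_\infty\le W$. When functions are multiplied, orders add and weights multiply. A \emph{sandwich} for $f$ is a pair $p^-,p^+$ with $p^-\le f\le p^+$ at every point.

Throughout, $d\ge2$, $\eps\in(0,1/2)$ and $\beta\in(0,1/3)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Running times count real arithmetic operations, and we allow normal random numbers, evaluation of $\sin$, $\Phi$ and $\Phi^{-1}$, and eigendecompositions. Here $\Phi$ is the standard normal distribution function.

\section{Nonparanormal Features}\label{sec:npn}

For $\kappa\ge1$ and $0\le s<d$, let $\mathcal S(\kappa,s)$ be the set of correlation matrices whose eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ satisfy
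\[
\lambda_d\ge 1/\kappa\qquad\text{and}\qquad\lambda_{s+1}\le\kappa\lambda_d .
\]
Let $\NPN(\kappa,s)$ consist of the distributions with continuous marginal distribution functions $F_j$ for which the vector with coordinates $Z_j=\Phi^{-1}(F_j(X_j))$ is $N(0,\Sigma)$, for some $\Sigma\in\mathcal S(\kappa,s)$. For $s=0$ the requirement is that $\Sigma$ have condition number at most $\kappa$. The matrix with all correlations equal to $1/2$ has condition number $d+1$, but it belongs to $\mathcal S(2,1)$.

We use the following form of the Brascamp--Lieb inequality \citep[Theorem 1]{CDP}. If $Z$ is normal with covariance $\Sigma\preceq\mathrm{diag}(p_1\Sigma_{11},\dots,p_d\Sigma_{dd})$, then for nonnegative measurable $u_j$,
\begin{equation}\label{eq:bl}
\E\prod_j u_j(Z_j)\le\prod_j\big(\E\, u_j(Z_j)^{p_j}\big)^{1/p_j}.
\end{equation}
It yields two substitutes for independence, neither of which is affected by the marginals.

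\begin{lemma}\label{lem:copula}
Let $Z\sim N(\mu,\Sigma)$, where $\Sigma$ has condition number at most $\kappa$, and let $u_j$ be a measurable function of $Z_j$ for each $j$. If all $u_j\ge0$, then
\begin{equation}\label{eq:holder}
\E\prod_j u_j\le\prod_j(\E u_j^\kappa)^{1/\kappa}.
\end{equation}
If the $u_j$ are complex with $|u_j|\le1$, then
\begin{equation}\label{eq:decay}
\Big|\E\prod_j u_j\Big|\le\exp\Big(-\frac1{4\kappa}\sum_j\big(1-|\E u_j|^2\big)\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\lambda$ and $\Lambda$ be the smallest and largest eigenvalues of $\Sigma$. Since $\kappa\Sigma_{jj}\ge\Lambda$, \eqref{eq:holder} follows from \eqref{eq:bl}.

Write $Z=Z'+\sqrt{\lambda/2}\,Z''$ with independent $Z'\sim N(\mu,\Sigma-\lambda I/2)$ and $Z''\sim N(0,I)$. Then $v_j=\E(u_j\mid Z')$ is a function of $Z_j'$, and $\E\prod_ju_j=\E\prod_jv_j$. The squared correlation of $Z_j$ and $Z'_j$ is $1-\alpha_j$, where $\alpha_j=\lambda/(2\Sigma_{jj})$. Expanding in Hermite polynomials gives $\mathrm{Var}(v_j)\le(1-\alpha_j)\mathrm{Var}(u_j)$, so
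\[
\E|v_j|^2\le1-\alpha_j(1-|\E u_j|^2).
\]
Apply \eqref{eq:bl} to $Z'$ and $|v_j|$ with $p_j=2\Lambda/\Sigma_{jj}\ge2$. This is allowed because $\mathrm{Var}(Z_j')\ge\Sigma_{jj}/2$. As $\E|v_j|^{p_j}\le\E|v_j|^2$ and $\alpha_j/p_j\ge1/(4\kappa)$, we obtain \eqref{eq:decay}.
\end{proof}

Large eigenvalues are removed by conditioning on a noisy measurement of the leading principal components. \citet{KLR} use a similar device to sample from nearly low rank Ising models.

\begin{lemma}\label{lem:factor}
Let $Z\sim N(0,\Sigma)$ with $\Sigma\in\mathcal S(\kappa,s)$, and let the columns of $V$ be $s$ leading orthonormal eigenvectors. Let $U=V^TZ+\xi$ with independent $\xi\sim N(0,I_s)$. Given $U=y$, the vector $Z$ is $N(\mu(y),\Sigma')$, where $\mu$ is $1$-Lipschitz. The matrix $\Sigma'$ does not depend on $y$, has condition number at most $2\kappa$, and satisfies $\Sigma'\succeq I/(2\kappa)$.
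\end{lemma}

\begin{proof}
Working in the eigenbasis gives $\mu(y)=V\mathrm{diag}(\lambda_i/(1+\lambda_i))y$. The eigenvalues of $\Sigma'$ are $\lambda_i/(1+\lambda_i)$ for $i\le s$ and $\lambda_i$ for $i>s$. Since $\lambda_d\le1\le\kappa\lambda_d$, they all lie in $[\lambda_d/2,\kappa\lambda_d]$.
\end{proof}

\section{Learning Method}\label{sec:method}

The algorithm is given $r,\kappa,s,\eps$ and $\beta$. With $C_0$ the constant of Theorem~\ref{thm:sandwich} below, set
\[
k=\Big\lceil\frac{C_0(4\kappa r)^4}{\eps^2}\Big\rceil,\qquad
W=(2d)^{C_0k},\qquad
q=\Big\lceil\frac{2\kappa d^2r^2}{\eps^2}\Big\rceil,\qquad
\rho=\frac{\eps}{2r\sqrt{\kappa d}}.
\]
Divide $\R^s$ into cubes of side $\rho$. Those that meet the ball of radius $\sqrt{2dr/\eps}$ about the origin are the \emph{inner cells}, and the others are merged into one \emph{outer cell}. For $s=0$ there is a single inner cell.

Given a $d\times s$ matrix $V$, the \emph{code} of $z\in\R^d$ is the random pair $(u,b)$ defined by
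\[
u=\text{the cell containing }V^Tz+\xi,\qquad b_j=\lceil q\Phi(z_j)\rceil\in\{1,\dots,q\},
\]
where $\xi\sim N(0,I_s)$ is drawn afresh each time. An \emph{elementary event} specifies the value of $u$ and the values of $\min(k,d)$ of the bins $b_j$. Let $D$ be the number of elementary events, and set
\[
\eta=\frac{\eps}{rDW},\qquad L=\frac{d\kappa r}{\eps},\qquad
n=\big\lceil L^{C_*(k+s)}\log^2(1/\beta)\big\rceil,\qquad\delta_n=n^{-1/8},
\]
where $C_*$ is a sufficiently large absolute constant. The numbers $q$, $D$, $W$ and $1/\eta$ are all at most $L^{C(k+s)}$. Each step below uses a new sample of size $n$.

\begin{enumerate}
\item Compute the marginal empirical distribution functions $\hat F_j$, and define
\[
\hat z_j(x)=\Phi^{-1}\big(\min\{\max\{\hat F_j(x_j),\delta_n\},1-\delta_n\}\big).
\]
\item Let $\hat\tau_{jl}$ be the sample mean of $\mathrm{sign}(\hat z_j)\,\mathrm{sign}(\hat z_l)$, where $\mathrm{sign}(0)=1$, and put $\hat\Sigma_{jl}=\sin(\pi\hat\tau_{jl}/2)$. Reject unless $\hat\Sigma\in\mathcal S(2\kappa,s)$. Let $V$ hold $s$ leading orthonormal eigenvectors of $\hat\Sigma$.
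\item Compute the codes of $\hat z(X)$ for the sample, and the codes of $n$ simulated draws from $N(0,\hat\Sigma)$. Reject if the two frequencies of some elementary event differ by more than $\eta$. Otherwise accept.
\item By linear programming, find the linear combination $\hat p(u,b)$ of indicators of elementary events that minimizes the sample mean of $|Y-\hat p(u,b)|$. Choose $\tau\in[0,1]$ to minimize the sample error of $\one\{\hat p\ge\tau\}$.
\item This classifier depends on $x$ and $\xi$. Draw $n$ values of $\xi$, each of which gives a deterministic classifier, and output the one with the smallest sample error.
\end{enumerate}

Step 1 is the Winsorized estimator of \citet{LLW}, with a different truncation level. Step 2 uses Sheppard's quadrant formula, in the way that \citet{LHYLW} use Kendall's tau. Step 4 is the regression method of \citet{KKMS}. Quantile bins are used to learn under product distributions by \citet{HY}.

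\section{Theoretical Results}\label{sec:theory}

The analysis rests on a sandwich whose order depends neither on the dimension nor on the marginals. For this result the marginals may have atoms, and no monotonicity is needed.

\begin{theorem}\label{thm:sandwich}
Let $X_j=g_j(Z_j)$ for measurable $g_j:\R\to\R$, where $Z\sim N(\mu,\Sigma)$ and $\Sigma$ has condition number at most $\kappa$. Let $f$ be a Boolean function of $r$ additive thresholds, and let $k=\lceil C_0(\kappa r)^4/\eps^2\rceil$, where $C_0$ is an absolute constant. Then $f$ has a sandwich of order $k$ and weight $(2d)^{C_0k}$ such that
\[
\E\big(p^+(X)-p^-(X)\big)\le\eps\qquad\text{and}\qquad\|p^+(X)-p^-(X)\|_2\le Cr .
\]
\end{theorem}

The expectation of a function of order $k$ is determined by the $k$-dimensional marginals. Taking the supremum over $G$ gives the following consequence.

\begin{corollary}\label{cor:local}
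Let $X$ be as in Theorem~\ref{thm:sandwich}, and let $X'$ be any random vector with the same $k$-dimensional marginals. For any additive thresholds $f_1,\dots,f_r$, the total variation distance between $(f_i(X))_{i\le r}$ and $(f_i(X'))_{i\le r}$ is at most $C(\kappa r)^2/\sqrt k$.
\end{corollary}

A standard example shows that the rate $k^{-1/2}$ is sharp. Conditioning $k+1$ fair bits to have an even sum preserves their $k$-dimensional marginals, and removes an atom of mass at least $c/\sqrt k$ from the distribution of the sum.

We now state the guarantee for the algorithm.

\begin{theorem}\label{thm:learn}
The algorithm of Section~\ref{sec:method}, run with $\eps$ divided by a suitable absolute constant, is a testable learner of $\mathcal C_r$ for the family $\NPN(\kappa,s)$. Its sample size and running time are at most
\[
\Big(\frac{d\kappa r}{\eps}\Big)^{O(s+\kappa^4r^4/\eps^2)}\,\mathrm{polylog}(1/\beta).
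\]
\end{theorem}

For halfspaces, with $\kappa$ and $s$ fixed, the exponent is $O(1/\eps^2)$. To compare this with lower bounds, recall that a statistical query algorithm sees only expectations of functions of $(X,Y)$ with values in $[-1,1]$, up to an additive tolerance. \citet{DKPZ} prove the following, for some constants $c,\eps_0>0$. Fix a degree $m$ and $\eps\le\eps_0$. For large $N$, a statistical query algorithm that agnostically learns degree $m$ polynomial threshold functions with excess error $\eps$, under the standard normal on $\R^N$, needs either $2^{N^c}$ queries or a query of tolerance at most $N^{-cm^2/\eps^2}$.

The case $m=1$ shows that the exponent $1/\eps^2$ is necessary in this model, even for a known distribution and with no test. Larger $m$ shows that the bound on $\lambda_{s+1}$ cannot be dropped.

\begin{proposition}\label{prop:lower}
Fix $\eps\le\eps_0/4$. No statistical query algorithm with $d^{O(1)}$ queries of tolerance $d^{-O(1)}$ agnostically learns halfspaces with excess error $\eps$ under all nonparanormal distributions with $\lambda_d\ge1/2$.
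\end{proposition}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:sandwich}}

In this subsection $X$ is as in the theorem, $X'$ is an independent copy, and $\|\cdot\|_p$ applied to a random variable is its $L^p$ norm. We use Bernstein's inequality for band-limited functions: if the Fourier transform of $g$ is supported in $[-\sigma,\sigma]$, then $\|g^{(l)}\|_{L^p(\R)}\le\sigma^l\|g\|_{L^p(\R)}$ for $p=1$ and $p=\infty$.

Let $J$ be the probability density proportional to $(\sin(y/4)/y)^4$, and let $\psi$ be the convolution of $J$ with $1/(1+y^2)$. Both have Fourier transforms supported in $[-1,1]$. The inequality $1+(y-y')^2\le2(1+y^2)(1+y'^2)$ gives $\psi(y)\ge c/(1+y^2)$. Since $J$ has a finite second moment, there is an absolute constant $C_1$ such that
\begin{equation}\label{eq:kernel}
\P(|\omega|\ge|y|)\le C_1\psi(y)\qquad\text{for $\omega\sim J$ and all $y$}.
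\end{equation}

Our first lemma adapts the argument of \citet{Esseen}, with \eqref{eq:decay} in place of independence.

\begin{lemma}[Anticoncentration]\label{lem:anti}
Let $S=\sum_jh_j(X_j)$ and $D_j=h_j(X_j)-h_j(X_j')$. If $\sum_j\E\min(1,D_j^2)=m>0$, then $\E\psi(S-t)\le C\sqrt{\kappa/m}$ for all $t$.
\end{lemma}

\begin{proof}
The Fourier transform of $\psi$ is bounded by $\pi$. Fourier inversion and \eqref{eq:decay} give
\[
\E\psi(S-t)\le\int_{-1}^1|\E e^{i\zeta S}|\,d\zeta
\le\int_{-1}^1\exp\Big(-\frac1{4\kappa}\sum_j\E(1-\cos\zeta D_j)\Big)d\zeta .
\]
Put $a=m/(4\kappa)$. By Jensen's inequality for the probability measure $m^{-1}\sum_j\min(1,y^2)\P(D_j\in dy)$, the last integral is at most
\[
\sup_{y\ne0}\int_{-1}^1\exp\Big(-a\,\frac{1-\cos\zeta y}{\min(1,y^2)}\Big)d\zeta .
\]
Recall that $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$. For $|y|\le1$ this bounds the integral by $C/\sqrt a$. For $|y|>1$, substitute $x=\zeta y$. The range of $x$ is covered by at most $2|y|$ periods, each of which contributes at most $C/(|y|\sqrt a)$.
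\end{proof}

The second lemma deals with the large terms. Given Borel sets $B_1,\dots,B_d$, let
\[
N(x)=\sum_j\one\{x_j\in B_j\}.
\]
A \emph{configuration} is an element of $\prod_j(B_j\cup\{*\})$. The configuration $w(x)$ is obtained from $x$ by replacing each $x_j\notin B_j$ with $*$. Damping an interpolant outside a Hamming ball is an idea from the theory of approximate degree; see the extension theorem of \citet{Sherstov}. We need a version that is linear in the function and has a polynomial error bound at every point.

\begin{lemma}[Damped inclusion and exclusion]\label{lem:sparse}
Suppose $\E N(X)\le M$, where $M\ge\kappa$. There are a linear map $\mathcal L$, taking bounded measurable functions of configurations to functions on $\R^d$, and a polynomial $Q$, such that
\[
|g(w(x))-\mathcal Lg(x)|\le\|g\|_\infty Q(N(x))\quad\text{for all $g$ and $x$},
\qquad\|Q(N(X))\|_4\le4\cdot2^{-M/\kappa}.
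\]
When $\|g\|_\infty\le1$, both $\mathcal Lg$ and $Q(N)$ have order $C\kappa M$ and weight $(2d)^{C\kappa M}$.
\end{lemma}

\begin{proof}
By \eqref{eq:holder}, $\E e^{N/\kappa}\le\prod_j(1+(e-1)\P(X_j\in B_j))^{1/\kappa}\le e^{2M/\kappa}$. Hence $\P(N>2M+y)\le e^{-y/\kappa}$, and for integers $p\ge1$,
\begin{equation}\label{eq:moments}
\|N\|_p\le2M+\kappa p .
\end{equation}
Set $K_0=\lceil M/\kappa\rceil$, $K=\lceil320M\rceil$ and $K_1=\lceil2\cdot10^5\kappa K\rceil$. Assume $\|g\|_\infty\le1$.

\emph{Interpolation.} Let $w^T$ be the configuration that agrees with $w$ on $T$ and is $*$ elsewhere. Define
\[
g_T(w)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}g(w^{T'}),\qquad
\tilde g(x)=\sum_{|T|\le K}g_T(w(x)).
\]
By M\"obius inversion, $g=\sum_Tg_T$. The function $g_T$ depends only on the coordinates in $T$, is bounded by $2^{|T|}$, and vanishes if $w_j=*$ for some $j\in T$. Thus $\tilde g(x)=g(w(x))$ when $N\le K$. For every $x$,
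\[
|\tilde g(x)|\le\sum_{l\le K}\binom Nl2^l\le\sum_{l\le K}\Big(\frac{2N}K\Big)^l\frac{K^l}{l!}
\le e^K\Big(1+\frac{2N}K\Big)^K=:\Gamma(N).
\]

\emph{Damping.} Let $\omega$ have density proportional to $(\sin(8y)/(8y))^{2K+2}$, and let $\theta(y)=\P(|y-\omega|\le1/2)$. We have $(\sin x/x)^{2K+2}\ge5/6$ for $|x|\le(2K+2)^{-1/2}$. Therefore, for $y\ge1/8$,
\[
\P(|\omega|\ge y)\le\frac{2(8y)^{-2K-1}/(2K+1)}{(5/3)(2K+2)^{-1/2}}\le(8y)^{-2K}.
\]
Evaluate $\theta$ at $y=\sqrt{N/K}$. If $N\le K/16$, then $1-\theta\le\P(|\omega|\ge1/4)\le4^{-K}$. If $N>K$, then $\theta\le\P(|\omega|\ge y/2)\le(K/(16N))^K$ and $\Gamma(N)\le(3eN/K)^K$, so $|\theta\tilde g|\le1$. In the remaining range $\tilde g=g$ and $0\le\theta\le1$. In all cases,
\begin{equation}\label{eq:damped}
\big|g(w(x))-\theta(\sqrt{N/K})\,\tilde g(x)\big|\le4^{-K}+2(16N/K)^{K_0}.
\end{equation}

\emph{Expansion.} The function $\theta$ is even, and its Fourier transform is supported in $[-32K,32K]$, so $|\theta^{(l)}|\le(32K)^l$. Its Taylor polynomial of degree $2K_1-1$ about zero, evaluated at $\sqrt{N/K}$, is a polynomial $\Theta(N)$ of degree less than $K_1$. Moreover,
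\[
|\theta(\sqrt{N/K})-\Theta(N)|\le\frac{(32K\sqrt{N/K})^{2K_1}}{(2K_1)!}
\le\Big(\frac{2000KN}{K_1^2}\Big)^{K_1}.
\]
Define $\mathcal Lg=\Theta(N)\tilde g$, which is linear in $g$, and
\[
Q(N)=4^{-K}+2\Big(\frac{16N}K\Big)^{K_0}+\Big(\frac{2000KN}{K_1^2}\Big)^{K_1}\Gamma(N).
\]
The pointwise bound now follows from \eqref{eq:damped}.

\emph{Norms.} By \eqref{eq:moments}, $\|N\|_{4K_0}\le10M$, $\|N\|_{8K}\le10\kappa K$ and $\|N\|_{8K_1}\le10\kappa K_1$. Consequently
\[
\|(16N/K)^{K_0}\|_4\le2^{-K_0},\qquad
\|\Gamma(N)\|_8\le e^{21\kappa K}\le e^{K_1},\qquad
\|(2000KN/K_1^2)^{K_1}\|_8\le10^{-K_1}.
\]
H\"older's inequality gives $\|Q(N)\|_4\le4^{-K}+2\cdot2^{-K_0}+(e/10)^{K_1}\le4\cdot2^{-K_0}$.

Both orders are at most $K+K_1$. The functions $N$, $\tilde g$ and $\Theta(N)$ have weights $d$, $(2d+1)^K$ and $e^{32K}d^{K_1}$, respectively. This gives the stated weights.
\end{proof}

We now prove the theorem. Write $f=G(f_1,\dots,f_r)$, where $f_i=\one\{S_i\ge t_i\}$ and $S_i(x)=\sum_jh_{ij}(x_j)$. By shifting the thresholds, we may assume that each $h_{ij}(X_j)$ has median zero. For a large absolute constant $C_2\ge1$, let
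\[
m=C_2\kappa r^2/\eps^2,\qquad v=2r^2m .
\]

\paragraph{Choice of scales.}
For each $i$, the quantity
\[
\sum_j\E\min\big\{1,(h_{ij}(X_j)-h_{ij}(X_j'))^2/\tau^2\big\}
\]
is continuous in $\tau>0$ and tends to zero as $\tau\to\infty$. Let $\mathcal I$ be the set of $i$ for which it equals $m$ at some $\tau$. For these $i$, rescale $S_i$ and $t_i$ so that this happens at $\tau=1$. For $i\notin\mathcal I$, letting $\tau\to0$ shows that $\sum_j\P(h_{ij}(X_j)\ne h_{ij}(X'_j))\le m$.

A random variable $h$ with median zero and an independent copy $h'$ satisfy $\P(|h|>y)\le2\P(|h-h'|>y)$ for all $y\ge0$. It follows that
\[
\sum_j\E\min(1,h_{ij}^2)\le2m\quad(i\in\mathcal I),\qquad
\sum_j\P(h_{ij}\ne0)\le2m\quad(i\notin\mathcal I).
\]
Let $h_j=(h_{ij})_{i\in\mathcal I}$, and let $|\cdot|_1$ be the $\ell_1$ norm on $\R^{\mathcal I}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:variance}
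\sum_j\E\min(1,|h_j|_1^2)\le v .
\end{equation}

\paragraph{Truncation.}
Let $B_j$ be the set on which $|h_j|_1>1/(16\kappa)$, or $h_{ij}\ne0$ for some $i\notin\mathcal I$. Then $\E N\le256\kappa^2v+2rm\le M$, where $M=257\kappa^2v$. Let $\mathcal L$ and $Q$ be given by Lemma~\ref{lem:sparse}, so that $\|Q(N)\|_4\le e^{-v}$. Define
\[
a_j(x_j)=h_j(x_j)\one\{x_j\notin B_j\},\qquad A(x)=\sum_j\big(a_j(x_j)-\E a_j\big).
\]
For $\sigma\in\{-1,1\}^{\mathcal I}$, the summands of $\sigma^TA$ have mean zero and are bounded by $1/(8\kappa)$. By \eqref{eq:variance} their variances sum to at most $v$. Using \eqref{eq:holder} and $e^y\le1+y+y^2$ for $|y|\le1$, we get $\E\exp(\pm8\sigma^TA)\le e^{64\kappa v}$.

Let $\ell$ be the least even integer that is at least $30\kappa v$, and put
\[
R(a)=\sum_\sigma\frac{(\sigma^Ta)^\ell}{\ell!}\ \ge\ \frac{|a|_1^\ell}{\ell!}.
\]
Since $|y|^\ell/\ell!\le2^{-\ell}e^{2|y|}$,
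\begin{equation}\label{eq:R}
\|R(A)\|_4\le2^{r+1-\ell}e^{16\kappa v}\le e^{-v}.
\end{equation}

\paragraph{Smoothing.}
For a configuration $w$, let $e_i(w)=\sum_{j:w_j\ne*}h_{ij}(w_j)-t_i$. When $i\in\mathcal I$, add to this the $i$th coordinate of $\sum_j\E a_j$. Then $S_i(x)-t_i$ equals $e_i(w(x))+A_i(x)$ for $i\in\mathcal I$, and equals $e_i(w(x))$ otherwise. For $a\in\R^{\mathcal I}$, let $F_w(a)$ be the value of $G$ at the bits $\one\{e_i(w)+a_i\ge0\}$, taking $a_i=0$ for $i\notin\mathcal I$. Thus $f(x)=F_{w(x)}(A(x))$.

We smooth with a band-limited kernel and then expand, as in \citet{DKN}. Let the coordinates of $\omega\in\R^{\mathcal I}$ be independent with density $J$, and set
\[
F_w^\pm(a)=\E F_w(a-\omega)\pm C_1\sum_{i\in\mathcal I}\psi(e_i(w)+a_i).
\]
Subtracting $\omega$ can change the $i$th bit only if $|\omega_i|\ge|e_i(w)+a_i|$. Hence \eqref{eq:kernel} gives $F_w^-\le F_w\le F_w^+$. By Lemma~\ref{lem:anti},
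\begin{equation}\label{eq:gap}
\E\big(F^+_{w(X)}-F^-_{w(X)}\big)(A(X))=2C_1\sum_{i\in\mathcal I}\E\psi(S_i-t_i)\le Cr\sqrt{\kappa/m}.
\end{equation}
Every derivative of $J$ has $L^1(\R)$ norm at most one. So $F_w^\pm$ and all its partial derivatives are bounded by $H=1+C_1r$. Let $P_w^\pm(a)=\sum_{|\alpha|<\ell}c_\alpha^\pm(w)a^\alpha$ be its Taylor polynomial about zero. For all $w$ and $a$,
\begin{equation}\label{eq:taylor}
|F_w^\pm(a)-P_w^\pm(a)|\le HR(a),\qquad|P_w^\pm(a)|\le H(1+R(a)).
\end{equation}

\paragraph{The sandwich.}
Define
\[
p_0^\pm(x)=\sum_{|\alpha|<\ell}(\mathcal Lc_\alpha^\pm)(x)\,A(x)^\alpha,\qquad
\Delta=H\big\{R(A)+(1+R(A))Q(N)\big\}.
\]
Fix $x$, put $a=A(x)$, and apply Lemma~\ref{lem:sparse} to the function $w\mapsto P_w^\pm(a)$. By the linearity of $\mathcal L$ and \eqref{eq:taylor},
\[
|F^\pm_{w(x)}(A(x))-p_0^\pm(x)|\le\Delta(x).
\]
Therefore $p^\pm=p_0^\pm\pm\Delta$ is a sandwich for $f$, and $p^+-p^-\le(F_w^+-F_w^-)(A)+4\Delta$. By \eqref{eq:R} and H\"older's inequality, $\|\Delta\|_2\le3He^{-v}$. Together with \eqref{eq:gap}, this gives
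\[
\E(p^+-p^-)\le C\eps/\sqrt{C_2}+12He^{-v}\le\eps
\]
when $C_2$ is large. Also $\|p^+-p^-\|_2\le14H\le Cr$.

The order of $p^\pm$ is at most $\ell+C\kappa M\le C\kappa^3v\le C(\kappa r)^4/\eps^2$. Each coordinate of $A$, and each $\sigma^TA$, has weight $d$. Also $\sum_\alpha\|c_\alpha^\pm\|_\infty\le\sum_\alpha H/\alpha!\le He^r$. With Lemma~\ref{lem:sparse}, it follows that $p^\pm$ has weight $(2d)^{C\kappa^3v}$. Taking $C_0$ large completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:learn}}

We use the parameters of Section~\ref{sec:method}, and prove soundness with $C\eps$ in place of $\eps$. The running time is polynomial in $n$ and $D$, as required. Put $\gamma=\delta_n^2=n^{-1/4}$. Consider the event that
\begin{itemize}
\item each $\hat F_j$ is uniformly within $\gamma$ of $F_j$;
\item each sample mean computed in Steps 2 and 3 is within $\gamma$ of its expectation, given the earlier steps.
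\end{itemize}
By the Dvoretzky--Kiefer--Wolfowitz and Hoeffding inequalities, it fails with probability at most $2(d+d^2+2D)e^{-\sqrt n/2}\le\beta/2$. We work on this event. For large $C_*$, the product $\kappa dq\delta_n$ is smaller than any prescribed constant multiple of $\eta$.

Given Steps 1 and 2, we write $\E$ for expectation over a new example and its code. We write $\E_0$ for expectation over $Z\sim N(0,\hat\Sigma)$ and its code.

\paragraph{Completeness.}
Suppose $Z_j=\Phi^{-1}(F_j(X_j))$ and $Z\sim N(0,\Sigma)$ with $\Sigma\in\mathcal S(\kappa,s)$. The signs of $\hat z_j$ and $Z_j$ agree unless $|F_j(X_j)-1/2|\le\gamma$. By Sheppard's formula, $\mathrm{sign}(Z_j)\,\mathrm{sign}(Z_l)$ has mean $(2/\pi)\arcsin\Sigma_{jl}$. Hence $\|\hat\Sigma-\Sigma\|_F\le Cd\gamma\le\lambda_d/3$, and Step 2 passes by Weyl's inequality. By Pinsker's inequality, $N(0,\Sigma)$ and $N(0,\hat\Sigma)$ are within total variation distance $C\kappa d\gamma$.

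Except with probability $d(4\delta_n+2q\gamma)$, every $F_j(X_j)$ lies in $[2\delta_n,1-2\delta_n]$ and is farther than $\gamma$ from all multiples of $1/q$. In that case $\hat z(X)$ and $Z$ have the same bins. Also $|\hat z_j-Z_j|\le C\gamma/\delta_n=C\delta_n$, because $(\Phi^{-1})'\le C/\delta_n$ on $[\delta_n,1-\delta_n]$. The distributions $N(V^T\hat z,I_s)$ and $N(V^TZ,I_s)$ are then within total variation distance $C\sqrt d\,\delta_n$.

The distributions of the observed and simulated codes therefore differ by at most $C\kappa dq\delta_n\le\eta/2$ in total variation. Since $2\gamma\le\eta/2$, Step 3 accepts.

\paragraph{Soundness.}
Now let $(X,Y)$ be arbitrary, and suppose that the algorithm accepts. The two probabilities of each elementary event differ by at most $2\eta$. Call $p(u,b)$ \emph{admissible} if $p(u,\cdot)$ has order $k$ and weight $W$ for every $u$. Such a function is a linear combination of indicators of elementary events, with coefficients whose absolute values sum to at most $DW$. Thus
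\begin{equation}\label{eq:transfer}
|\E p-\E_0p|\le2DW\eta=2\eps/r .
\end{equation}

\begin{lemma}\label{lem:cells}
Let $r'\in\{1,r\}$, and let $g(b)$ be a Boolean function of $r'$ additive thresholds. Then $g$ has an admissible sandwich with $\E_0(p^+-p^-)\le Cr'\eps/r$.
\end{lemma}

\begin{proof}
On the outer cell take $p^-=0$ and $p^+=1$. The vector $U=V^TZ+\xi$ has $\E_0|U|^2\le2d$, so this cell has probability at most $\eps/r$.

Let $u$ be an inner cell with center $y_u$. By Lemma~\ref{lem:factor}, applied with $2\kappa$, the distribution of $Z$ given $U=y_u$ is normal with condition number at most $4\kappa$. Apply Theorem~\ref{thm:sandwich} to the bins under this distribution, with accuracy $r'\eps/r$. This gives $p^\pm(u,\cdot)$ of order $k$ and weight $W$.

For any $y$ in the same cell, the $\chi^2$ divergence of $N(\mu(y),\Sigma')$ from $N(\mu(y_u),\Sigma')$ is at most $\exp(4\kappa s\rho^2)-1\le2\eps^2/r^2$. The Cauchy--Schwarz inequality and the $L^2$ bound of Theorem~\ref{thm:sandwich} give
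\[
\E_0(p^+-p^-\mid U=y)\le r'\eps/r+Cr'\cdot\sqrt2\,\eps/r .
\]
It remains to average over $y$.
\end{proof}

Fix $f=G(f_1,\dots,f_r)\in\mathcal C_r$ with $\err(f)\le\opt+\eps$, where $f_i=\one\{\sum_jh_{ij}(x_j)\ge t_i\}$. We show that $f$ is nearly a function of the bins.

For $1\le a<q$, let $c_{j,a}=\inf\{x:\hat F_j(x)>a/q\}$. Put $c_{j,0}=c_{j,1}$ and $c_{j,q}=c_{j,q-1}$. Since $\delta_n<1/q$, an example with $b_j=a\notin\{1,q\}$ has $c_{j,a-1}\le x_j\le c_{j,a}$. Let $h_{ij}^-(a)$ and $h_{ij}^+(a)$ be the smaller and the larger of $h_{ij}(c_{j,a-1})$ and $h_{ij}(c_{j,a})$. Define
\[
f_i^\pm(b)=\one\Big\{\sum_jh_{ij}^\pm(b_j)\ge t_i\Big\},\qquad\bar f=G(f_1^-,\dots,f_r^-).
\]
By monotonicity, for every $x$ and its bins $b$,
\begin{equation}\label{eq:round}
|f(x)-\bar f(b)|\le\sum_j\one\{b_j\in\{1,q\}\}+\sum_i\big(f_i^+(b)-f_i^-(b)\big).
\end{equation}

\begin{lemma}\label{lem:pivot}
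For each $i$, we have $\E_0(f_i^+-f_i^-)\le d\sqrt{2\kappa/q}\le\eps/r$.
\end{lemma}

\begin{proof}
Replace $h_{ij}^-$ by $h_{ij}^+$ one coordinate at a time. By monotonicity, the intervals $(h_{ij}^-(a),h_{ij}^+(a)]$, $1\le a\le q$, are disjoint. So, given the other coordinates $Z_{-j}$, the $j$th replacement changes the output for at most one value of $b_j$.

Under the product of the distributions of $Z_j$ and $Z_{-j}$, a change therefore has probability at most $1/q$. By Mehler's formula, the density of the joint distribution with respect to this product has second moment $1/\mathrm{Var}(Z_j\mid Z_{-j})=(\hat\Sigma^{-1})_{jj}\le2\kappa$. By the Cauchy--Schwarz inequality, the actual probability of a change is at most $\sqrt{2\kappa/q}$. Now sum over $j$.
\end{proof}

Lemma~\ref{lem:cells} with $r'=1$, together with \eqref{eq:transfer}, shows that $|\E f_i^\pm-\E_0f_i^\pm|\le C\eps/r$. The first sum in \eqref{eq:round} is admissible, and its expectation under $\E_0$ is $2d/q\le\eps$. Using Lemma~\ref{lem:pivot}, we conclude that $\E|f-\bar f|\le C\eps$.

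Next let $p^\pm$ be the sandwich for $\bar f$ from Lemma~\ref{lem:cells} with $r'=r$. By \eqref{eq:transfer}, $\E|\bar f-p^+|\le\E(p^+-p^-)\le C\eps$. Hence
\[
\E|Y-p^+|\le\opt+C\eps .
\]
The function $p^+$ is bounded by $W$, is feasible in Step 4, and does not depend on the sample used there. By Hoeffding's inequality, $\hat p$ has sample loss at most $\opt+C\eps$, except with probability $\beta/8$.

For $y\in\{0,1\}$ and $p\in\R$, the set of $\tau\in[0,1]$ with $\one\{p\ge\tau\}\ne y$ has length at most $|y-p|$. So the best threshold has sample error at most $\opt+C\eps$. The classifiers of Step 4 form a class of VC dimension at most $D+1$ on codes. The true error is therefore at most $\opt+C\eps$, except with probability $\beta/8$.

This error is an average over $\xi$. By Markov's inequality, each value of $\xi$ drawn in Step 5 has probability at least $\eps/2$ of giving an error at most $\eps$ above the average. Except with probability $\beta/4$, such a value is drawn, and all $n$ sample errors in Step 5 are accurate to within $\eps$. Then $\err(\hat f)\le\opt+C\eps$. \qed

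\subsection{Proof of Proposition~\ref{prop:lower}}

Fix an odd $m$, and let $Z$ be standard normal in $\R^N$. Write $C_m$ for constants that depend only on $m$. A monomial of degree at most $m$ is a product of $m$ factors from $\{1,Z_1,\dots,Z_N\}$. The identity
\[
y_1\cdots y_m=\frac1{2^mm!}\sum_{\sigma\in\{-1,1\}^m}\sigma_1\cdots\sigma_m(\sigma^Ty)^m
\]
expresses all such monomials through at most $(2N+2)^m$ powers $(a^TZ+a_0)^m$, with $|a|,|a_0|\le m$. For each of these with $a\ne0$, create $N^{3m}$ features
\[
(a^TZ+a_0+|a|\xi)^m,
\]
using an independent standard normal $\xi$ for each feature. There are $d\le N^{5m}$ features when $N$ is large. Each is a continuous increasing function of $(a^TZ/|a|+\xi)/\sqrt2$. Their distribution is thus nonparanormal, with $\Sigma\succeq I/2$.

Let $\mathcal Hp(z)=\E p(z+Z')$, where $Z'$ is standard normal. This operator is invertible on polynomials of degree at most $m$. The conditional mean of a feature given $Z$ is $\mathcal H$ applied to the corresponding power.

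Let $p$ have degree at most $m$, with $\E p(Z)^2=1$. It is a combination of at most $(N+1)^m$ normalized Hermite polynomials, with coefficients at most one in absolute value, and each of these involves at most $m$ variables. So the monomial coefficients of $\mathcal H^{-1}p$ have absolute sum at most $C_mN^m$. Expand $\mathcal H^{-1}p$ in the powers above, and replace each nonconstant power by the average of its features. The result is an affine function of the features whose $L^2$ distance from $p(Z)$ is at most $C_mN^mN^{-3m/2}$. By \citet{CW}, $\P(|p(Z)|\le y)\le Cmy^{1/m}$. Hence, for large $N$, every degree $m$ polynomial threshold function of $Z$ agrees with some halfspace in the features, except with probability $\eps$.

Suppose a learner as in the proposition uses $d^K$ queries of tolerance $d^{-K}$. Given query access to $(Z,Y)$, we answer its queries by averaging over the variables $\xi$. We obtain a randomized classifier whose error is within $2\eps$ of that of the best polynomial threshold function. Fixing the variables $\xi$ as in Step 5 costs $O(1/\eps)$ further queries and at most $2\eps$ further error. This learns degree $m$ polynomial threshold functions with excess error $\eps_0$, using polynomially many queries of tolerance $N^{-5mK}$. For $m>5K\eps_0^2/c$, this contradicts the bound of \citet{DKPZ}. \qed

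\section{Concluding Remarks}

We have shown that testable learning of halfspaces does not require light tails or independent features. Under a Gaussian copula the cost is governed by the spectrum of the latent correlation matrix, and the marginals play no role. The exponent has the same dependence on $\eps$ as for the standard normal, and each common factor adds only a constant to it.

The constants are large, and we do not expect the fourth powers of $\kappa$ and $r$ to be sharp. Theorem~\ref{thm:sandwich} allows discrete marginals, but we have proved that the test accepts only for continuous ones. The proof of that theorem uses the copula only through \eqref{eq:holder} and \eqref{eq:decay}. It would be useful to know which other models of dependence satisfy these two inequalities and can also be estimated accurately enough to supply a test.

\end{document}
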